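# Error Inequalities Implied by a Causal Graph: Rankings, Quantum Correlations, and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum error testing relies on one inequality: no set of non-descendants predicts a target better than its causal parents (Nguyen & Sabuncu, 2024). We ask which other inequalities between minimum mean squared errors a causal graph implies. For two sets of predictors, we give a complete criterion that takes linear time to check. Every strict ranking of predictor sets that respects this criterion occurs in a faithful additive noise model. Further linear inequalities exist exactly when the target or one of its ancestors is the collider of a v-structure. A single v-structure can make them very complex. On a tree in which the target has two independent parents, second differences of the explained variances are, up to normalization and closure, exactly the two-party quantum correlations. Consequently, validity of a linear error inequality is decidable in polynomial time on graphs with no v-structure, and undecidable on trees with one.

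## 1 Introduction

Causal graphs are usually read as lists of conditional independences, but they also constrain how well a target $Y$ can be predicted. Let $\mathsf{MMSE}(S)$ be the smallest mean squared error of a predictor of $Y$ that uses the variables in $S$. Nguyen & Sabuncu (2024) observed that $\mathsf{MMSE}(\mathsf{PA}(Y))\le\mathsf{MMSE}(S)$ whenever $S$ contains no descendant of $Y$. Their algorithms, MMSE-ICP and fastICP, use this *error inequality* to choose among the invariant sets of invariant causal prediction (Peters et al., 2016).

A guarantee for such an algorithm depends on which error comparisons the graph forces. This suggests asking for *all* the error inequalities of a graph. The answer depends sharply on whether one asks about the order of the errors or about their values.

The order has a simple description. One separation condition decides whether a set is always at least as good as another (Theorem 3.2), and there are no other constraints on strict rankings (Theorem 3.5). If neither $Y$ nor an ancestor of $Y$ is the collider of a v-structure, the same condition also describes all possible values, up to closure (Theorem 3.6).

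$$
\begin{array}{ccccccccc}
P_1&\leftarrow&P&\to&Y&\leftarrow&Q&\to&Q_1\\
&&\downarrow&&&&\downarrow&&\\
&&P_2&&&&Q_2&&
\end{array}
$$

*Figure 1: A target with two independent parents, each with two noisy measurements. No finite list of valid linear error inequalities on this graph implies all the others.*

With one v-structure, the values behave differently. In Figure 1, let $R(S)=\mathrm{Var}(Y)-\mathsf{MMSE}(S)$ be the explained variance, and put

$$c_{ij}=4R(P_i,Q_j)-2R(P_i,Q)-2R(P,Q_j)+R(P,Q).\tag{1}$$

Every distribution on this graph satisfies

$$c_{11}+c_{12}+c_{21}-c_{22}\le 2\sqrt2\,R(P,Q),\tag{2}$$

and the constant is optimal. This is Tsirelson's bound for quantum Bell experiments, although every variable here is classical. Our main result (Theorem 3.7) shows that, with more leaves, the errors reproduce the whole set of two-party quantum correlations. It follows that no algorithm can recognize the valid error inequalities of causal trees (Theorem 3.9).

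## 2 Background

Without a graph, any ranking of feature subsets that respects inclusion can be the ranking of their Bayes classification errors (Cover & Van Campenhout, 1977). Van Campenhout (1980) gave a numerical version. Theorems 3.5 and 3.6 answer the corresponding questions for squared error under an arbitrary causal graph.

With a graph, Poh & Horvitz (1996) showed that information is at least as valuable as any information that it d-separates from the payoff. The sufficiency half of Theorem 3.2 is this standard argument. Related criteria compare adjustment sets (Henckel et al., 2022; Rotnitzky & Smucler, 2020), and recent work studies the optimality of Markov boundaries and invariant sets for prediction (Wan et al., 2026; Kühne et al., 2026). We know of no earlier description of all attainable rankings. For independent inputs, constraints on explained variances follow from the decomposition of Hoeffding (1948), and inequality (3) below is a conditional version of one of them.

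Bell inequalities have a well-known causal reading as constraints on observed probabilities when a common cause is hidden (Fritz, 2012; Wood & Spekkens, 2015). In that reading, classical models give the local polytope. Here nothing is hidden, the constrained quantities are prediction errors, and classical models give the quantum set. Writing quantum averages as second moments of Gaussian vectors is an older idea (Khrennikov, 2005). Undecidability is known for conditional information inequalities (Li, 2023; Kühne & Yashfe, 2022). Our inequalities concern squared error, and their undecidability comes from MIP\*=RE (Ji et al., 2020).

## 3 Method

### 3.1 Definitions and assumptions

Let $G$ be a directed acyclic graph (DAG) on a finite set $V$ containing $Y$. We write $\mathsf{PA}(v)$ for the parents of $v$ and call $\{v\}\cup\mathsf{PA}(v)$ its *family*. The set $\mathsf{AN}(S)$ consists of $S$ **together with** its ancestors. Its *moral graph* joins two nodes if they lie in the family of a common node of $\mathsf{AN}(S)$. A *v-structure* is a triple $p\to c\leftarrow q$ with $p,q$ non-adjacent, and $c$ is its *collider*.

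A *model* on $G$ is a law of real random variables $(X_v)_{v\in V}$, with $X_Y=Y$ square integrable, in which d-separation implies conditional independence. It is *faithful* if the converse holds too. An *additive noise model* (ANM) has $X_v=f_v(X_{\mathsf{PA}(v)})+N_v$, where the noises are independent and have everywhere positive densities.

For random variables $T,W$, put $e(T\mid W)=\mathbb E(T-\mathbb E[T\mid W])^2$. The *error table* of a model is the function $\mathsf{MMSE}(S)=e(Y\mid X_S)$ on subsets $S\subseteq V\setminus\{Y\}$. An inequality $\sum_S\lambda_S\mathsf{MMSE}(S)\ge0$ is *valid* if it holds in every model on $G$. An environment variable is treated as an ordinary source node, with no bound on its number of values. Hidden variables are covered by ignoring the sets that contain them.

We use four standard facts.

- **(F1)** For disjoint sets $A,B,C$, the set $C$ d-separates $A$ from $B$ if and only if it separates them in the moral graph of $\mathsf{AN}(A\cup B\cup C)$ (Lauritzen, 1996).
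- **(F2)** DAGs with the same skeleton and v-structures have the same d-separations (Verma & Pearl, 1990).
- **(F3)** Faithful parameters are dense among the linear Gaussian ANMs on $G$ (Spirtes et al., 2000).
- **(F4)** A DAG without v-structures has a chordal skeleton. A chordal graph has an acyclic orientation without v-structures in which any prescribed node is a source (Tarjan & Yannakakis, 1984; Lauritzen, 1996).

**Lemma 3.1 (Continuity).** *We have $|e(T\mid W)^{1/2}-e(T'\mid W)^{1/2}|\le\|T-T'\|_2$. If $T_n\to T$ in $L^2$ and $\Pr(W_n\ne W)\to0$, then $e(T_n\mid W_n)\to e(T\mid W)$.*

*Proof.* The first claim holds because $e(T\mid W)^{1/2}$ is the distance from $T$ to a subspace of $L^2$. By this claim and truncation, it suffices to prove the second when $T_n=T$ and $|T|\le c$. Both optimal predictors can then be taken bounded by $c$. Applying each to the other's input gives $|e(T\mid W_n)-e(T\mid W)|\le4c^2\Pr(W_n\ne W)$. ∎

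### 3.2 Comparing two sets

We say that $A$ *dominates* $B$, written $A\succeq B$, if every path from $Y$ to $B$ in the moral graph of $\mathsf{AN}(B\cup\{Y\})$ contains a node of $A$. The endpoint counts as a node of the path. A search in the incidence graph of nodes and families checks this in time linear in the size of $G$.

**Theorem 3.2 (Pairwise inequalities).** *If $A\succeq B$, then $\mathsf{MMSE}(A)\le\mathsf{MMSE}(B)$ in every model. Otherwise, for every $K$ there is a faithful linear Gaussian ANM with $\mathsf{MMSE}(A)>K\cdot\mathsf{MMSE}(B)$.*

*Proof.* Let $W=\mathsf{AN}(B\cup\{Y\})$ and $A'=A\cap W$. Then $W=\mathsf{AN}(\{Y\}\cup(B\setminus A)\cup A')$. If $A\succeq B$, (F1) shows that $Y$ is independent of $X_{B\setminus A}$ given $X_{A'}$. Hence

$$\mathsf{MMSE}(A)\le\mathsf{MMSE}(A')=\mathsf{MMSE}(A'\cup B)\le\mathsf{MMSE}(B).$$

Otherwise, the moral graph of $W$ has a path $Y=v_0,\dots,v_\ell=b$ that avoids $A$, with $b\in B$. Choose $c_i\in W$ whose family contains $v_{i-1}$ and $v_i$. For each $u\in W\setminus(B\cup\{Y\})$, choose a child $c(u)\in W$. With $\mathbf e_v$ the standard basis of $\mathbb R^W$ and $0<\varepsilon<1$, define

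$$L_0=\sum_{i=1}^\ell \mathbf e_{c_i}(\mathbf e_{v_{i-1}}-\mathbf e_{v_i})^\top,\qquad L_1=I-\sum_u \mathbf e_{c(u)}\mathbf e_u^\top,\qquad L=L_0+\varepsilon L_1 .$$

Row $v$ of $L$ is supported on the family of $v$. Its diagonal entry is an integer plus $\varepsilon$, so it is nonzero. Thus $LX_W=N$, with $N$ standard Gaussian, defines a linear Gaussian ANM. Let the nodes outside $W$ be independent Gaussian noises.

The column sums of $L$ form the vector $\mathbf e_Y-\mathbf e_b+\varepsilon\mathbf 1_{B\cup\{Y\}}$. Summing the equations therefore shows that $(1+\varepsilon)Y$ differs from a linear function of $X_B$ by $\sum_vN_v$. So $\mathsf{MMSE}(B)\le|W|$.

The residual of the best predictor from $A$ is $a^\top X_W$, where $a_Y=1$ and $a$ is supported on $\{Y\}\cup A'$. Let $x$ be the indicator vector of the path. Then $a^\top x=1$ and $L_0x=0$, so

$$1=(L^{-\top}a)^\top Lx\le\mathsf{MMSE}(A)^{1/2}\,\varepsilon\|L_1x\|.$$

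Hence $\mathsf{MMSE}(A)\to\infty$ as $\varepsilon\to0$. The errors are continuous in the parameters, so (F3) gives a faithful example. ∎

In particular, dominance is reflexive and transitive, and it is the same in Markov equivalent DAGs.

For example, $\mathsf{PA}(Y)\succeq B$ exactly when $B$ contains no descendant of $Y$. If it contains none, the only moral neighbours of $Y$ are its parents. If it contains one, a directed path from $Y$ reaches $B$ and avoids the parents. This recovers the inequality of Nguyen & Sabuncu (2024) and shows that its hypothesis cannot be weakened.

### 3.3 Ranking many sets

Comparisons that are possible one at a time need not be possible together, as Section 4.2 shows for log loss. To combine them for squared error, we use parity constructions from secret sharing (Ito et al., 1987).

A *scheme* on $G$ consists of two objects:

- a vector $Z=(Z_v)_{v\in V}$ that is Markov to $G$ and uniform on a linear subspace of $\bigoplus_v\mathbb F_2^{n_v}$;
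- a *secret* $s$, which is a non-constant linear function of $Z_Y$.

By linearity, either $s$ is a function of $Z_S$, in which case $S$ *knows* $s$, or $s$ is a fair bit independent of $Z_S$. The *sum* of several schemes runs them independently side by side and adds their secrets modulo 2. A set knows the secret of the sum if and only if it knows every summand.

**Lemma 3.3.** *If $A\not\succeq B$, there is a scheme whose secret is known to $B$ but not to $A$. If $Y$ has no parents, then for each $A$ there is a single scheme whose secret is unknown to $A$ and known to every $B$ with $A\not\succeq B$.*

*Proof.* Take independent fair bits $(u_v)_{v\in V}$. Call a linear form in these bits *even* or *odd* according to its number of terms. In topological order, let $T_v$ be the span of $u_v$ and the spaces $H_p$ for $p\in\mathsf{PA}(v)$, and set

$$H_v=\begin{cases}T_v,&v\notin A,\\ \{\text{even forms in }T_v\},&v\in A.\end{cases}$$

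Let $Z_v$ list the values of a basis of $H_v$. It is a linear function of $u_v$ and $Z_{\mathsf{PA}(v)}$, so $Z$ is Markov to $G$ and uniform on a subspace. The set $A$ knows only even forms. An even form in $H_c$ belongs to $H_t$ for every descendant $t$ of $c$.

Take $v_0,\dots,v_\ell=b$ and $c_1,\dots,c_\ell$ as in the proof of Theorem 3.2. The path avoids $A$, so the even form $u_{v_{i-1}}+u_{v_i}$ lies in $H_{c_i}$. It therefore lies in $H_Y$ or in some $H_t$ with $t\in B$. Summing over $i$ gives

$$u_Y+u_b=g+g',\qquad g\in H_Y\text{ even},\quad g'\in\textstyle\sum_{t\in B}H_t .$$

The form $s=u_Y+g=u_b+g'$ is odd, lies in $H_Y$, and is known to $B$.

If $Y$ has no parents, no $c_i$ equals $Y$, so every $c_i$ lies in $\mathsf{AN}(B)$. We can then take $g=0$ and $s=u_Y$ for every $B$. ∎

**Lemma 3.4.** *Given schemes on $G$ with secrets $s_1,\dots,s_m$ and weights $w_i\ge0$, the function*

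$$h(S)=\sum_i w_i\,\mathbf 1[S\text{ does not know }s_i]$$

*is a limit of error tables of faithful ANMs on $G$.*

*Proof.* Run the schemes independently. To obtain faithfulness, add one independent factor for each triple $(a,b,C)$ in which the nodes $a,b$ are d-connected given $C$, following the product idea of Geiger & Pearl (1990). By (F1), Lemma 3.3 applies with $a$ as the target and with the sets $C$ and $C\cup\{b\}$. It gives a *witness bit*, which is a function of $Z_a$ known to $C\cup\{b\}$ but not to $C$. Let $Z$ now denote the product of all factors, and put

$$T=\sum_i\sqrt{w_i}\,(-1)^{s_i}.$$

The factors remain independent given $Z_S$, so $e(T\mid Z_S)=h(S)$.

*Separating the noise.* Consider one factor and a topological order. Given the earlier nodes, $Z_v$ is uniform on a coset of a fixed subspace $U_v$. By the Markov property, the coset depends only on the parents. Choose a linear complement $U_v'$ and write $Z_v=D_v+F_v$ with $D_v\in U'_v$ and $F_v\in U_v$. Then $D_v$ is a function of $Z_{\mathsf{PA}(v)}$, and the $F_v$ are mutually independent.

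In the factor of $s_i$, if $s_i$ does not vanish on $U_Y$, choose $U'_Y$ inside its kernel. Each $s_i$ is then a function of $D_Y$ alone or of $F_Y$ alone. Collecting the $D_v$ and the $F_v$ over all factors, we obtain $T=\alpha(D_Y)+\beta(F_Y)$ for some real functions $\alpha,\beta$.

*Passing to real variables.* Fix $\delta>0$. Choose real functions $\alpha_v,\beta_v$ such that $(d,f)\mapsto\alpha_v(d)+\beta_v(f)$ is injective, with $\alpha_Y,\beta_Y$ uniformly within $\delta$ of $\alpha,\beta$. This only requires avoiding finitely many hyperplanes. Let the $J_v$ be further independent variables, uniform on $[-\delta',\delta']$, and define

$$X_v=\alpha_v(D_v)+\big(\beta_v(F_v)+J_v\big).$$

For small enough $\delta'\le\delta$, the variable $X_v$ and the pair $(Z_v,J_v)$ determine each other. The first term is therefore a bounded measurable function of $X_{\mathsf{PA}(v)}$, and the bracketed terms are independent noises with densities. Also $e(T\mid X_S)=h(S)$ and $|Y-T|\le3\delta$. By Lemma 3.1, the error table tends to $h$ as $\delta\to0$.

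*Positive densities and faithfulness.* Fix $\delta$, and replace each noise, independently with probability $\eta>0$, by a standard Gaussian. This gives an ANM. Its variables equal the previous ones outside an event of probability at most $|V|\eta$. Its target has bounded fourth moment, so it converges in $L^2$ as $\eta\to0$. By Lemma 3.1, the error table converges.

Write each witness bit as a measurable $\{0,1\}$-valued function of $X_a$. By the same lemma, its error given $X_C$ tends to $1/4$, while its error given $X_{C\cup\{b\}}$ tends to $0$. So for small $\eta$, every d-connection is a dependence. ∎

**Theorem 3.5 (Rankings).** *For sets $S_1,\dots,S_n$, there is a model with*

$$\mathsf{MMSE}(S_1)>\mathsf{MMSE}(S_2)>\dots>\mathsf{MMSE}(S_n)$$

*if and only if $S_i\not\succeq S_j$ for all $i<j$. The model can be taken to be a faithful ANM.*

*Proof.* Necessity follows from Theorem 3.2. Conversely, for each $j\ge2$, sum the schemes of Lemma 3.3 for the pairs $(S_i,S_j)$ with $i<j$. The resulting secret $s_j$ is known to $S_j$ and to no earlier set. Give it weight $2^j$.

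The total weight known to $S_1$ is zero. For $j\ge2$, the total weight known to $S_j$ lies in $[2^j,2^{j+1})$. Hence $h(S_1)>\dots>h(S_n)$, and Lemma 3.4 gives the model. ∎

### 3.4 When pairwise inequalities are the only ones

Let $\mathcal M_G$ be the cone of nonnegative functions $h$ on subsets of $V\setminus\{Y\}$ such that $h(A)\le h(B)$ whenever $A\succeq B$. It contains every error table.

**Theorem 3.6 (Dichotomy).** *If no v-structure has its collider in $\mathsf{AN}(Y)$, then every $h\in\mathcal M_G$ is a limit of error tables of faithful ANMs. Otherwise, some valid linear inequality fails on $\mathcal M_G$.*

*Proof.* Suppose there is no such v-structure. By (F4), reorient the subgraph on $\mathsf{AN}(Y)$, without cycles or v-structures, so that $Y$ is a source. Keep all other edges. No edge enters $\mathsf{AN}(Y)$ from outside, so the result $G'$ is a DAG in which $Y$ has no parents. It has the same skeleton and v-structures as $G$. By (F2), the two DAGs have the same schemes and the same dominance relation.

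Any $h\in\mathcal M_G$ is a finite nonnegative combination of indicators of nonempty level sets $\mathcal F=\{S:h(S)\ge t\}$. A set outside $\mathcal F$ is dominated by no member of $\mathcal F$. Sum the schemes given by the second part of Lemma 3.3 on $G'$, over all $A\in\mathcal F$. The resulting secret is unknown exactly to the members of $\mathcal F$. Lemma 3.4, applied on $G$, proves the first claim.

Now let $p\to c\leftarrow q$ be a v-structure with $c\in\mathsf{AN}(Y)$. We may assume that $p$ is not a descendant of $q$. Put $C=\mathsf{PA}(q)$, so that $X_p$ and $X_q$ are independent given $X_C$. The two variables $g_v=\mathbb E[Y\mid X_C,X_v]-\mathbb E[Y\mid X_C]$, for $v\in\{p,q\}$, are then orthogonal. The predictor $\mathbb E[Y\mid X_C]+g_p+g_q$ has error $\mathsf{MMSE}(C)-\|g_p\|_2^2-\|g_q\|_2^2$. Therefore

$$\mathsf{MMSE}(C)+\mathsf{MMSE}(C\cup\{p,q\})\le\mathsf{MMSE}(C\cup\{p\})+\mathsf{MMSE}(C\cup\{q\}).\tag{3}$$

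By transitivity, $h(S)=\mathbf 1[C\succeq S]$ lies in $\mathcal M_G$. Directed paths from $p$ and from $q$ through $c$ to $Y$ avoid $C$. So $h$ vanishes on both sets on the right of (3), while $h(C)=1$. ∎

### 3.5 Two independent parents

Fix $m\ge1$ and $k\ge2$. A *finite-dimensional quantum correlation* is an array

$$p(a,b\mid i,j)=\langle\psi,(M_i^a\otimes N_j^b)\psi\rangle,\qquad i,j\in[m],\quad a,b\in[k].$$

Here $\psi\in\mathbb C^n\otimes\mathbb C^n$ is a unit vector, and the matrices are positive semidefinite with $\sum_aM_i^a=\sum_bN_j^b=I$. By Naimark's dilation, requiring them to be orthogonal projections gives the same arrays as $n$ varies. The closure of this set of arrays is denoted $C_{qa}(m,k)$.

Let $D_{m,k}$ be the tree with edges $P\to Y\leftarrow Q$, $P\to P_{i,a}$ and $Q\to Q_{j,b}$, for $i,j\in[m]$ and $a,b\in[k-1]$. It has exactly one v-structure, and every predictor is a non-descendant of $Y$. Figure 1 shows $D_{2,2}$. Define

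$$A_{i,a}=\{P_{i,1},\dots,P_{i,a}\}\quad(1\le a<k),\qquad A_{i,k}=\{P\},$$

and define $B_{j,b}$ in the same way on the side of $Q$. Put $r_{ij}(a,b)=R(A_{i,a}\cup B_{j,b})$, with the convention that $r_{ij}(a,b)=0$ if $a=0$ or $b=0$. Let $\rho=R(P,Q)$ and

$$\Delta(a,b\mid i,j)=r_{ij}(a,b)-r_{ij}(a-1,b)-r_{ij}(a,b-1)+r_{ij}(a-1,b-1).$$

Since $R(S)=\mathsf{MMSE}(\emptyset)-\mathsf{MMSE}(S)$, both $\rho$ and $\Delta$ are integer linear combinations of errors.

**Theorem 3.7 (Errors are quantum correlations).** *Every model on $D_{m,k}$ with $\rho>0$ satisfies $\Delta/\rho\in C_{qa}(m,k)$. Conversely, every point of $C_{qa}(m,k)$ is a limit of arrays $\Delta/\rho$ of ANMs with polynomial mechanisms and independent standard Gaussian noises.*

*Proof. From models to correlations.* Since $P$ and $Q$ are independent, $f=\mathbb E[Y\mid P,Q]-\mathbb EY$ is a vector in $L^2(P)\otimes L^2(Q)$, and $\|f\|^2=\rho$. Define contractions

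$$K_{i,a}\,g=\mathbb E[g(P)\mid X_{A_{i,a}}],\qquad K'_{j,b}\,g=\mathbb E[g(Q)\mid X_{B_{j,b}}].$$

The two sides of the tree are independent. Conditioning a function of $(P,Q)$ on $A_{i,a}\cup B_{j,b}$ therefore acts as $K_{i,a}\otimes K'_{j,b}$. This is immediate for product functions and extends by linearity and continuity. Moreover, $Y$ is independent of the leaves given $(P,Q)$. Hence

$$r_{ij}(a,b)=\big\langle f,\ (K_{i,a}^*K_{i,a}\otimes K_{j,b}'^{\,*}K'_{j,b})f\big\rangle .$$

Set $K_{i,0}=0$. The sets $A_{i,a}$ are nested for $a<k$, and $K_{i,k}=I$, so

$$0=K_{i,0}^*K_{i,0}\le K_{i,1}^*K_{i,1}\le\dots\le K_{i,k}^*K_{i,k}=I .$$

The successive differences $M_i^a$ are positive semidefinite and sum to $I$. Define $N_j^b$ likewise. Then $\Delta(a,b\mid i,j)=\langle f,(M_i^a\otimes N_j^b)f\rangle$.

Approximate $f/\sqrt\rho$ by unit vectors in tensor products of finite-dimensional subspaces. Compressing the operators to these subspaces preserves positivity and the sums. Thus $\Delta/\rho$ is a limit of finite-dimensional quantum correlations.

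*From correlations to models.* It suffices to approximate a finite-dimensional correlation given by projections. View $\psi$ as an $n\times n$ matrix $\Psi$. Then $p(a,b\mid i,j)=\|M_i^a\Psi(N_j^b)^\top\|_F^2$.

We first pass to real matrices, as in McKague et al. (2009). The map

$$U+\mathrm iU'\longmapsto\begin{pmatrix}U&-U'\\U'&U\end{pmatrix}$$

preserves sums, products and adjoints, and doubles squared Frobenius norms. After doubling $n$ and rescaling $\Psi$, we therefore have

$$p(a,b\mid i,j)=\|\Pi_i^a\Psi\,\Gamma_j^b\|_F^2,\qquad\|\Psi\|_F=1,$$

where $\Psi$ is real, and each family $(\Pi_i^a)_a$ or $(\Gamma_j^b)_b$ consists of real orthogonal projections summing to $I$. Write $\Pi_i^{\le a}$ and $\Gamma_j^{\le b}$ for the partial sums.

Let $P,Q$ be independent standard Gaussians. Their laws are atomless, so there are measurable functions $\xi=\xi(P)$ and $\zeta=\zeta(Q)$ with law $N(0,I_n)$. Define

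$$Y=\xi^\top\Psi\zeta+N_Y,\qquad P_{i,a}=\varphi_{i,a}(\Pi_i^a\xi)+N_{i,a},\qquad Q_{j,b}=\varphi'_{j,b}(\Gamma_j^b\zeta)+N'_{j,b},$$

with independent standard Gaussian noises. Then $\rho=\|\Psi\|_F^2=1$.

Each function $\varphi_{i,a}$ or $\varphi'_{j,b}$ rounds its argument to a finite set of vectors and labels these vectors by distinct real numbers. First make the rounding accurate in $L^2$, and then spread the labels far apart. In this way $\Pi_i^a\xi$ can be recovered from $P_{i,a}$ with arbitrarily small mean squared error, and likewise on the other side. Take a sequence of models in which all these errors tend to zero.

The leaves in $A_{i,a}$ depend only on $\Pi_i^{\le a}\xi$ and their own noises. Since $\xi$ is standard Gaussian, $(I-\Pi_i^{\le a})\xi$ is centred and independent of them. The same holds for $\zeta$. Along the sequence, therefore,

$$\mathbb E[\xi\mid X_{A_{i,a}}]\to\Pi_i^{\le a}\xi,\qquad\mathbb E[\zeta\mid X_{B_{j,b}}]\to\Gamma_j^{\le b}\zeta\qquad\text{in }L^2 .$$

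For $a=k$ or $b=k$, the corresponding relation is an equality. By independence of the two sides,

$$\mathbb E[Y\mid X_{A_{i,a}},X_{B_{j,b}}]=\mathbb E[\xi\mid X_{A_{i,a}}]^\top\Psi\,\mathbb E[\zeta\mid X_{B_{j,b}}]\ \to\ \xi^\top\Pi_i^{\le a}\Psi\,\Gamma_j^{\le b}\zeta\quad\text{in }L^2 .$$

Taking variances gives

$$r_{ij}(a,b)\to\|\Pi_i^{\le a}\Psi\,\Gamma_j^{\le b}\|_F^2=\sum_{a'\le a,\ b'\le b}p(a',b'\mid i,j).$$

Hence $\Delta/\rho\to p$.

*Polynomial mechanisms.* Fix one of these models. Each mechanism is a square integrable function of $P$, of $Q$, or of both, so it is an $L^2$ limit of polynomials in the same variables. The laws $N(x,1)$ and $N(x',1)$ can be coupled to differ with probability at most $|x-x'|$. Couple the leaves in this way, independently given $(P,Q)$, and keep the same $N_Y$. By Lemma 3.1, the error tables of the polynomial models converge to that of the fixed model. ∎

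The theorem does not conflict with Bell's theorem, because the entries of $\Delta/\rho$ are shares of variance rather than probabilities of local outcomes. Its smallest case gives an error version of the quadratic inequality of Uffink (2002), which implies the bound (2) of Tsirelson (1980).

**Corollary 3.8.** *On the graph in Figure 1, the quantities (1) satisfy*

$$(c_{11}+c_{12})^2+(c_{21}-c_{22})^2\le4\rho^2 .$$

*For $\rho=1$, every point of the boundary circle is a limit of values attained by models. No finite list of valid linear inequalities on this graph implies all the others.*

*Proof.* In the notation above, $c_{ij}=\langle f,((2M_i^1-I)\otimes(2N_j^1-I))f\rangle$, and both operators are self-adjoint contractions. Put $z_j=(I\otimes(2N_j^1-I))f$, so that $\|z_j\|^2\le\rho$. By Cauchy–Schwarz and the parallelogram law, the left side is at most

$$\rho\,(\|z_1+z_2\|^2+\|z_1-z_2\|^2)\le4\rho^2.$$

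For sharpness, take $\Psi=I_2/\sqrt2$, and let $\Pi_i^1$ and $\Gamma_j^1$ project onto lines at angles $\alpha_i$ and $\beta_j$. The construction in Theorem 3.7 gives $\rho=1$ and $c_{ij}\to\cos2(\alpha_i-\beta_j)$. For $(\alpha_1,\alpha_2,\beta_1,\beta_2)=(0,\pi/4,\theta/2,-\theta/2)$, the two brackets tend to $2\cos\theta$ and $2\sin\theta$.

If a finite list sufficed, the closed convex cone generated by the error tables would be polyhedral. Its image under the linear map $(c_{11}+c_{12},\,c_{21}-c_{22},\,\rho)$ would be polyhedral, and hence closed. By the first two claims, that image would be a circular cone, a contradiction. ∎

### 3.6 Complexity analysis

We use two results about quantum correlations.

- **Ji et al. (2020).** From a Turing machine one can compute $m,k$ and a rational linear functional $\ell$, the winning probability of a nonlocal game, with the following property. The maximum of $\ell$ on $C_{qa}(m,k)$ is $1$ if the machine halts, and at most $1/2$ otherwise.
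- **Fu et al. (2021, Theorem 1.1).** For some fixed $n_0$, it is undecidable whether a given correlation with real algebraic entries belongs to $C_{qa}(n_0,n_0)$.

**Theorem 3.9 (Complexity).** *Consider deciding whether $\sum_{i=1}^n\lambda_i\mathsf{MMSE}(S_i)\ge0$ is valid, given $G$, $Y$, the sets $S_i$ and rational numbers $\lambda_i$.*

1. *If no v-structure has its collider in $\mathsf{AN}(Y)$, the problem is solvable in polynomial time.*
2. *On the trees $D_{m,k}$, the problem is undecidable. It remains so if validity is required only for ANMs with polynomial mechanisms and standard Gaussian noises.*

*Moreover, on one fixed tree, it is undecidable whether prescribed real algebraic values for a list of explained variances can be approximated arbitrarily well by models.*

*Proof.* (1) By Theorem 3.6, the inequality is valid if and only if it holds on $\mathcal M_G$. Suppose that $h_1,\dots,h_n\ge0$ satisfy $h_i\le h_j$ whenever $S_i\succeq S_j$. These values extend to a member of $\mathcal M_G$ by $h(S)=\max\{h_i:S_i\succeq S\}$, where the empty maximum is zero. So validity means that $\sum_i\lambda_ih_i$ has nonnegative minimum over such vectors in $[0,1]^n$. This is a linear program, and its constraints come from $n^2$ dominance checks.

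(2) Given a machine, form the rational linear error inequality $\ell(\Delta)\le\rho/2$ on $D_{m,k}$. Suppose the machine does not halt. Theorem 3.7 shows that the inequality holds whenever $\rho>0$. When $\rho=0$, we have $f=0$, so both sides vanish. If the machine halts, Theorem 3.7 gives ANMs with polynomial mechanisms and standard Gaussian noises in which $\ell(\Delta)/\rho$ is arbitrarily close to $1$. A decision procedure would therefore solve the halting problem.

For the last claim, take $D_{n_0,n_0}$. Given a correlation $p$, prescribe $r_{ij}(a,b)=\sum_{a'\le a,\,b'\le b}p(a',b'\mid i,j)$, which includes $\rho=1$. By Theorem 3.7, these values can be approximated if and only if $p\in C_{qa}(n_0,n_0)$. ∎

## 4 Examples

### 4.1 A comparison made by fastICP

The pruning stage of fastICP repeatedly deletes one variable. Among the deletions that preserve invariance, meaning $Y\perp E\mid X_S$, it chooses the one with the least error. Dominance shows when the graph decides this choice.

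Let $E$ be a fair bit, let the noises be independent standard Gaussians, and put

$$X_2=E+N_2,\qquad X_1=X_2+N_1,\qquad Y=X_1+N_Y,\qquad X_3=2Y+X_2+N_3 .$$

Every set containing $X_2$ is invariant, so pruning starts from $\{X_1,X_2,X_3\}$. The sets $\emptyset$, $\{X_3\}$ and $\{X_1,X_3\}$ are not invariant. The coefficients of $E$ in $\mathbb E[Y\mid X_S,E]$ for these sets are $1$, $-1/6$ and $-2/11$.

The first choice is therefore between $\{X_1,X_2\}$ and $\{X_2,X_3\}$. Neither dominates the other, and here their errors are $1$ and $2/9$. So fastICP deletes the only parent, $X_1$, and then returns $\{X_2\}$. This happens with exact tests, and with the parent a descendant of $E$. Proposition 3.5 of Nguyen & Sabuncu (2024), which states that pruning retains the parents, thus needs an additional hypothesis.

### 4.2 Log loss forbids more rankings

Theorem 3.5 depends on the loss. Consider $X_1\to Y\leftarrow X_2$ together with $Y\to X_3\leftarrow X_2$. Every predictor is adjacent to $Y$, so $A\succeq B$ just means $A\supseteq B$. Squared error can therefore decrease strictly along

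$$\{X_3\},\quad\{X_2\},\quad\{X_1,X_2\},\quad\{X_1,X_3\}.$$

For finite-valued variables, however, data processing and the independence of $X_1$ and $X_2$ give

$$I(Y;X_1\mid X_3)\le I(Y,X_3;X_1)\le I(Y,X_2;X_1)=I(Y;X_1\mid X_2).$$

Equivalently, $H(Y\mid X_3)+H(Y\mid X_1,X_2)\le H(Y\mid X_2)+H(Y\mid X_1,X_3)$. The same ranking is therefore impossible for log loss.

## 5 Discussion

For methods that select variables by comparing errors, dominance is all that the graph guarantees about strict rankings. Faithfulness and additive noise add nothing, since every ranking that respects dominance occurs under both. Methods that use the values of the errors have access to more constraints, such as (2) and (3). By Theorem 3.9, no algorithm recognizes all of these, even among non-descendants in a tree.

Several questions remain. First, Theorems 3.5 and 3.6 use non-Gaussian noise, and we do not know which rankings nonlinear models with Gaussian noise can realize. Second, Theorem 3.6 identifies the graphs that have additional linear inequalities, but not those for which finitely many suffice. Third, all our results concern population errors. They give no bound on the sample size needed to observe a particular ranking.

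## References

- T. M. Cover and J. M. Van Campenhout. On the possible orderings in the measurement selection problem. *IEEE Trans. Systems, Man, and Cybernetics*, 1977.
- T. Fritz. Beyond Bell's theorem: correlation scenarios. *New J. Physics*, 2012.
- H. Fu, C. A. Miller, and W. Slofstra. The membership problem for constant-sized quantum correlations is undecidable. arXiv:2101.11087, 2021.
- D. Geiger and J. Pearl. On the logic of causal models. *Uncertainty in Artificial Intelligence 4*, 1990.
- L. Henckel, E. Perković, and M. H. Maathuis. Graphical criteria for efficient total effect estimation via adjustment in causal linear models. *JRSS B*, 2022.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
- M. Ito, A. Saito, and T. Nishizeki. Secret sharing scheme realizing general access structure. *IEEE Globecom*, 1987.
- Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen. MIP\*=RE. arXiv:2001.04383, 2020.
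- A. Khrennikov. A pre-quantum classical statistical model with infinite-dimensional phase space. *J. Physics A*, 2005.
- Linus Kühne, F. Schur, and J. Peters. Prediction-intervention games and invariant sets. arXiv:2605.16828, 2026.
- Lukas Kühne and G. Yashfe. On entropic and almost multilinear representability of matroids. Preprint, 2022.
- S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.
- C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Information Theory*, 2023.
- M. McKague, M. Mosca, and N. Gisin. Simulating quantum systems using real Hilbert spaces. *Phys. Rev. Lett.*, 2009.
- M. Nguyen and M. R. Sabuncu. Efficient identification of direct causal parents via invariance and minimum error testing. arXiv:2409.12797, 2024.
- J. Peters, P. Bühlmann, and N. Meinshausen. Causal inference by using invariant prediction: identification and confidence intervals. *JRSS B*, 2016.
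- K. L. Poh and E. Horvitz. A graph-theoretic analysis of information value. *UAI*, 1996.
- A. Rotnitzky and E. Smucler. Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *JMLR*, 2020.
- P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.
- R. E. Tarjan and M. Yannakakis. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM J. Computing*, 1984.
- B. S. Tsirelson. Quantum generalizations of Bell's inequality. *Lett. Math. Phys.*, 1980.
- J. Uffink. Quadratic Bell inequalities as tests for multipartite entanglement. *Phys. Rev. Lett.*, 2002.
- J. M. Van Campenhout. The arbitrary relation between probability of error and measurement subset. *JASA*, 1980.
- T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.
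- S. Wan, A. Gorantla, H. Liu, and K. S. Candan. The good, the bad, and the ugly of Markov boundary for tabular prediction. arXiv:2605.29411, 2026.
- C. J. Wood and R. W. Spekkens. The lesson of causal discovery algorithms for quantum correlations. *New J. Physics*, 2015.
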